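# Reinforced Weighting Push-SUM for Consensus and Optimization without a Spectral Gap on Bidirectional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of gossip, and with it the harm done by statistical diversity, is normally governed by the worst bottleneck of the network. With doubly stochastic weights, however they are chosen, averaging over $N$ nodes can take $\Omega(N)$ rounds even at diameter three. In this paper, we show that adaptive weighting in the Push-SUM protocol removes this limit when links are bidirectional. We propose the Reinforced Weighting method, in which each link multiplies its strength by one plus the squared disagreement of its endpoints. The method is local and deterministic, and it uses no node identifiers. On every fixed connected network of diameter $\Delta$, it reaches consensus error $\epsilon R_0$ in $O(\Delta^2\log^2N\log(1/\epsilon))$ rounds. The nodes need a constant-factor upper bound on $\Delta$, a polynomial upper bound on $N$, and a bound $R_0$ on the initial spread. On adversarially changing networks that keep an unknown backbone of diameter $\Delta$, whose links recur every $B$ rounds, the bound is $O((\Delta B)^4\log^3N\log(1/\epsilon))$, given also a constant-factor bound on $B$. For SGD on smooth non-convex losses with bounded stochastic gradients, the same quantities replace the inverse spectral gap in the convergence rate.

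## I. Introduction

Decentralized optimization trains one model on data held by $N$ nodes, each of which repeatedly averages its parameter with those of its neighbors. Under statistical diversity, the local gradients pull the nodes apart in every round. The disagreement that remains is governed by the time the network needs to average.

That time is usually measured by the inverse spectral gap of the weight matrix, which can be far larger than the diameter. Two cliques joined by one link have diameter three, yet every doubly stochastic scheme needs $\Omega(N)$ rounds on them. Optimizing the weights, changing them over time, or adapting them to the data does not help.

Zhou, Cheng, Xu and Chen [1] proposed the Adaptive Weighting Push-SUM protocol, in which each sender chooses its own column of the weight matrix. Their Moreau weighting method gives more weight to neighbors whose parameters are farther away. It performs well in their experiments, which include the two-clique network under the name *Divide*. Their analysis, however, sees the weights only through the smallest positive entry, so it cannot show a gain from adaptation. This leaves open how much distance-dependent weights can achieve.

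In this paper, we prove that on bidirectional networks they can remove the dependence on bottlenecks. We use the normalizing scalar of Push-SUM as a resource: a node with a large scalar can move a large amount of mass in one round. Our method makes mass gather at the bottlenecks, although no node knows where they are. The contributions are the following.

- We propose the Reinforced Weighting method. It sends the same messages as the protocol of [1] and stores one scalar per link.
- Given upper bounds on the network parameters and the initial spread, we prove that the consensus error bound halves every $\tau$ rounds. Here $\tau=O(\Delta^2\log^2N)$ on fixed bidirectional networks, and $\tau=O((\Delta B)^4\log^3N)$ on changing ones with a recurring backbone. All normalizing scalars stay above $1/3$.
- On Divide and on two joined binary trees, this is an exponential improvement over all doubly stochastic weightings and over the original Push-SUM. On every fixed network and at constant accuracy, it is within $O(\log^3N)$ of the best fixed reversible weighting with polynomially bounded imbalance.
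- For SGD with stochastic gradients bounded by $G$, we obtain the rate $O(1/\sqrt{NT})+O(N\tau^2G^2/T)$ on smooth non-convex losses.

## II. Related Work

Push-SUM was introduced in [2] and applied to optimization in [3], [4]. For undirected networks, the best symmetric weights solve a semidefinite program [5]. The general guarantees for local rules are $O(N^2B)$ rounds per constant reduction of the error on changing graphs [6], and $O(N)$ on fixed graphs with momentum [7]. Our fixed-network bound improves on [7] when $\Delta=o(\sqrt N/\log N)$, and it is worse on paths. The state-dependent rules of [6], [8], [9] favor the most distant neighbor, but they are doubly stochastic and hence limited by bottlenecks. Du and Wai [10] refine directed weights with a data-dependent design function.

Bounds in terms of the diameter are known when global structure is available. With a leader, a spanning tree averages exactly in $O(\Delta)$ rounds on a fixed network, and we do not improve on that. Specially constructed lifted chains also mix in diameter time [11]. Randomized minimum sampling [12] needs no leader, but its messages grow like $\epsilon^{-2}$.

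The closest result is by Olesker-Taylor and Zanetti [13]. They weight a breadth-first search tree to obtain a reversible chain with spectral gap of order $\Delta^{-2}$, whose stationary law is only approximately uniform. The idea that a nonuniform law can overcome bottlenecks is theirs. We reach this rate, up to logarithms, with no root, tree or knowledge of the graph. To our knowledge, no earlier local gossip weighting has a bound that is polynomial in $\Delta$ and polylogarithmic in $N$ on all connected graphs.

Coupling strengths that grow with disagreement appear in continuous-time synchronization [14], where the strengths need not form a stochastic matrix. Multiplicative reweighting of electrical networks is used in flow algorithms [15]. Our Lemma 3 starts from the standard multiplicative-weights argument, and Lemma 4 uses De Giorgi's device of truncating at a level.

## III. Preliminary

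We write $\|\cdot\|$ for the Euclidean norm and $b_+=\max\{b,0\}$. Logarithms are natural.

### A. Network Settings

There are $N\ge2$ nodes, and all know a number $M\ge N$. In round $t=0,1,\dots$, a set $E^{(t)}$ of two-way links is up. A node knows which of its links are up and recognizes links it has used before. The sets $E^{(t)}$ may be chosen by an adversary who sees the past. Rounds are grouped into *epochs* of length $\tau$, so epoch $k$ consists of the rounds $k\tau\le t<(k+1)\tau$.

**Assumption 1** *One of the following holds.*

*(a) (Fixed network) $E^{(t)}$ is one connected graph of diameter at most $\Delta$. In this case we set $B=1$.*

*(b) (Recurring backbone) For each epoch there is a connected graph on all nodes, of diameter at most $\Delta$, each link of which is up at least once in every $B$ consecutive rounds of the epoch. This graph is unknown and may differ between epochs. All other links are arbitrary.*

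Part (b) asks for more persistence than the connectivity assumption of [1], and some persistence is necessary. Suppose the graph in round $t$ is the star centered at node $t+1$. It has diameter two. By induction, after $t$ rounds a node $j>t$ has heard only from nodes $1,\dots,t$. Hence every protocol needs $\Omega(N)$ rounds on this sequence.

### B. Optimization Settings

**Problem 1** *Minimize $f(\mathbf x)=\frac1N\sum_if_i(\mathbf x)$ over $\mathbb R^d$, where $f_i(\mathbf x)=\mathbb E_{\xi\sim D_i}F_i(\mathbf x;\xi)$ and $f^*=\inf f>-\infty$.*

**Assumption 2** *Each $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 3** *The stochastic gradients are unbiased, have variance at most $\sigma^2$, and satisfy $\|\nabla F_i(\mathbf x;\xi)\|\le G$. Samples are independent across nodes and rounds.*

The distributions $D_i$ may otherwise differ arbitrarily. We write $\bar{\mathbf x}=\frac1N\sum_i\mathbf x_i$.

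## IV. Methodology

### A. Push-SUM Protocol and Algorithm

Algorithm 1 is the protocol of [1], with its parameter buffers replaced by link strengths.

> **Algorithm 1: Push-SUM with Reinforced Weighting**
>
> **Input:** parameters $\mathbf x_i^{(0)}=\mathbf y_i^{(0)}$, scalars $a_i^{(0)}=1$, epoch length $\tau$, and positive scales $R_0,R_1,\dots$
>
> In round $t$, each node $i$ does the following.
>
> 1. Set $\mathbf x_i^{(t+\frac12)}=\mathbf x_i^{(t)}+\varepsilon_i^{(t)}$, where $\varepsilon_i^{(t)}$ is the local perturbation.
> 2. Compute its weights $w_{j,i}^{(t)}$ by Eq. (1).
> 3. Send $\mathbf x_i^{(t+\frac12)}$, $a_i^{(t)}$ and $w_{j,i}^{(t)}$ to each current neighbor $j$.
> 4. Set $a_i^{(t+1)}=\sum_jw_{i,j}^{(t)}a_j^{(t)}$, $\ \mathbf x_i^{(t+1)}=\sum_jw_{i,j}^{(t)}\mathbf x_j^{(t+\frac12)}$, and $\mathbf y_i^{(t+1)}=\mathbf x_i^{(t+1)}/a_i^{(t+1)}$.
> 5. Update its link strengths by Eqs. (2) and (3).

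Taking $\varepsilon_i^{(t)}=0$ gives average consensus. Taking $\varepsilon_i^{(t)}=-\gamma\nabla F_i(\mathbf y_i^{(t)};\xi_i^{(t)})$ gives the algorithm SGAP of [1] with our weights.

### B. Reinforced Weighting Method

Fix the constants
$$r=10^{-6},\qquad\alpha=200r^2,\qquad\eta=\alpha/\tau,\qquad c_0=\frac1{2M}.$$
We have not tried to optimize them. Every pair $i\ne j$ has a strength $c_{ij}=c_{ji}$, initially $c_0$. Node $i$ uses
$$u_i^{(t)}=1+2\sum_{j\ne i}\big(c_{ij}^{(t)}-c_0\big),\qquad w_{j,i}^{(t)}=\frac{c_{ij}^{(t)}}{u_i^{(t)}}\quad\text{for }\{i,j\}\in E^{(t)}.\tag{1}$$
Its other off-diagonal weights are zero, and $w_{i,i}^{(t)}$ completes the column sum to one.

In epoch $k$, the disagreement on a link that is up is
$$s_{ij}^{(t)}=\frac{r^2}{R_k^2}\left\|\frac{\mathbf x_i^{(t+\frac12)}}{a_i^{(t)}}-\frac{\mathbf x_j^{(t+\frac12)}}{a_j^{(t)}}\right\|^2+\left(\frac{a_i^{(t)}}{u_i^{(t)}}-\frac{a_j^{(t)}}{u_j^{(t)}}\right)^2.\tag{2}$$
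For all other pairs, $s_{ij}^{(t)}=0$. The strengths are reinforced and then slightly forgotten:
$$c_{ij}^{(t+1)}=(1-\eta)\big(1+s_{ij}^{(t)}\big)c_{ij}^{(t)}+\eta c_0.\tag{3}$$

Both endpoints can evaluate Eq. (2), because node $i$ recovers $u_j=c_{ij}/w_{i,j}$ from the message it receives. A pair that has never been linked has strength $c_0$ and need not be stored.

Eq. (3) keeps $c_{ij}\ge c_0$. Hence $u_i\ge1$ and $\sum_{j\ne i}c_{ij}\le u_i/2$. The weight matrix $\mathbf W^{(t)}$ is therefore column stochastic, with diagonal entries at least $1/2$.

## V. Theoretical Analysis

### A. Consensus Performance of the Protocol

Within one round we drop the time index and mark the next time by $+$. Let $\mathbf P=\mathbf W^T$. It is row stochastic, and $u_iP_{ij}=u_jP_{ji}$. For any node values $b_i$, this gives
$$(\mathbf Wb)_i=u_i\big(\mathbf P(b/u)\big)_i,\qquad\sum_iu_i(\mathbf Pb)_i=\sum_iu_ib_i.\tag{4}$$
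Since $P_{ii}\ge1/2$, we also have
$$(\mathbf P\|b\|^2)_i-\|(\mathbf Pb)_i\|^2\overset{(a)}{\ge}\frac12\sum_jP_{ij}\|b_j-b_i\|^2\overset{(b)}{\ge}\|(\mathbf Pb)_i-b_i\|^2.\tag{5}$$
(a): The left side equals $\frac12\sum_{j,l}P_{ij}P_{il}\|b_j-b_l\|^2$. Keep the terms with $j=i$ or $l=i$.

(b): By Cauchy–Schwarz and $\sum_{j\ne i}P_{ij}\le1/2$.

Put $v_i=\sum_{j\ne i}P_{ij}s_{ij}$ and $\hat u_i=(1+2v_i)u_i$. Eqs. (1) and (3) give
$$u_i^+=(1-\eta)\hat u_i+\eta,\qquad\text{so}\qquad(1-\eta)\hat u_i\le u_i^+\le\hat u_i.\tag{6}$$
Because $(1-\eta)^\tau\ge1/2$, strengths are almost monotone over an epoch:
$$c_{ij}^{(t)}\le2c_{ij}^{(t')},\qquad u_i^{(t)}\le2u_i^{(t')}\qquad\text{for }t\le t'\le t+\tau.\tag{7}$$

Let $U=\sum_iu_i\ge N$ and $\rho_i=a_i/u_i$. Column stochasticity gives $\sum_iu_i\rho_i=N$.

**Definition 1** *An epoch with scale $R$ is regular if all its perturbations have norm at most $rR/\tau$ and, at its start, $U\le2N$ and*
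$$\left\|\left(\rho_i-\frac NU,\ \frac{r(\mathbf x_i-a_i\bar{\mathbf x})}{Ru_i}\right)\right\|\le r\quad\text{for all }i.$$

Lemmas 1–4 concern one regular epoch, whose times we number $0,\dots,\tau$. Let $\mathbf o=\bar{\mathbf x}^{(0)}$. Mixing preserves $\bar{\mathbf x}$, so $\|\bar{\mathbf x}-\mathbf o\|\le rR$ throughout the epoch. Define
$$\mathbf z_i^{(t)}=\left(\rho_i^{(t)},\ \frac{r\big(\mathbf x_i^{(t+\frac12)}-a_i^{(t)}\mathbf o\big)}{Ru_i^{(t)}}\right),\qquad\mathbf z_*=\left(\frac N{U^{(0)}},\mathbf 0\right),$$
where at $t=\tau$ we use $\mathbf x_i^{(\tau)}$ in place of $\mathbf x_i^{(\tau+\frac12)}$. Note that $N/U^{(0)}\in[1/2,1]$. Also define
$$\hat{\mathbf z}_i=\frac{(\mathbf P\mathbf z)_i}{1+2v_i},\qquad\phi_i=\|\mathbf z_i-\mathbf z_*\|^2,\qquad\hat\phi_i=\|\hat{\mathbf z}_i-\mathbf z_*\|^2,\qquad\omega=12r\eta.$$
Our constants give $\omega\tau=2400r^3\le r^2/400$.

The first lemma is the key step. It shows that $a_i$ stays proportional to $u_i$, however much $u_i$ grows.

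**Lemma 1** *For all $i$ and $0\le t\le\tau$, $\|\mathbf z_i^{(t)}-\mathbf z_*\|\le r+\eta+3\eta t\le2r$. In every round of the epoch,*
$$\tfrac12\|\mathbf z_i-\mathbf z_j\|^2\le s_{ij}\le5\|\mathbf z_i-\mathbf z_j\|^2\quad\text{on links that are up},\tag{8}$$
$$\hat u_i\hat\phi_i\le u_i\big((\mathbf P\phi)_i-v_i/20\big),\tag{9}$$
$$\phi_i^+\le\hat\phi_i+\omega,\qquad\|\mathbf z_i^+-\mathbf z_i\|\le2\sqrt{v_i}+3\eta.\tag{10}$$

*Proof.* A perturbation moves $\mathbf z_i$ by at most $r^2/\tau\le\eta$, so the radius bound holds at $t=0$. Assume it at the current time.

Write $\mathbf z_i=(\rho_i,\rho_i\mathbf p_i)$. Then $\frac12-2r\le\rho_i\le1+2r$ and $\|\mathbf p_i\|\le5r$. On a link that is up, $s_{ij}=\|\mathbf p_i-\mathbf p_j\|^2+(\rho_i-\rho_j)^2$. From
$$\mathbf z_i-\mathbf z_j=\big(\rho_i-\rho_j,\ \rho_i(\mathbf p_i-\mathbf p_j)\big)+\big(0,\ (\rho_i-\rho_j)\mathbf p_j\big)$$
we get $(\frac12-7r)\sqrt{s_{ij}}\le\|\mathbf z_i-\mathbf z_j\|\le(1+7r)\sqrt{s_{ij}}$. This proves Eq. (8). In particular, $s_{ij}\le80r^2$ and $v_i\le40r^2$.

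Next,
$$\begin{aligned}(1+2v_i)\hat\phi_i&=\frac{\|(\mathbf P\mathbf z)_i-\mathbf z_*-2v_i\mathbf z_*\|^2}{1+2v_i}\\&\overset{(a)}{\le}\|(\mathbf P\mathbf z)_i-\mathbf z_*\|^2+8rv_i+4v_i^2\\&\overset{(b)}{\le}(\mathbf P\phi)_i-\frac{v_i}{10}+8rv_i+4v_i^2\ \le\ (\mathbf P\phi)_i-\frac{v_i}{20}.\end{aligned}$$
(a): By $\|\mathbf z_*\|\le1$ and $\|(\mathbf P\mathbf z)_i-\mathbf z_*\|\le2r$.

(b): By Eq. (5) with $b=\mathbf z-\mathbf z_*$, and Eq. (8).

This proves Eq. (9), and it shows that $\hat\phi_i\le\max_j\phi_j$.

By Eq. (4), $\mathbf z_i^+$ equals $(\hat u_i/u_i^+)\hat{\mathbf z}_i$ plus a perturbation term of norm at most $\eta$. Eq. (6) and $\|\hat{\mathbf z}_i\|\le1+2r$ then give $\|\mathbf z_i^+-\hat{\mathbf z}_i\|\le3\eta$. This advances the radius bound by one round. Since both points are within $2r$ of $\mathbf z_*$, it also gives $\phi_i^+\le\hat\phi_i+12r\eta$.

Finally, Eqs. (5) and (8) give $\|(\mathbf P\mathbf z)_i-\mathbf z_i\|\le\sqrt{v_i}$. Also $\|\hat{\mathbf z}_i-(\mathbf P\mathbf z)_i\|=2v_i\|\hat{\mathbf z}_i\|\le\sqrt{v_i}$. The triangle inequality completes Eq. (10). ∎

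Individual strengths may grow greatly, but their total barely changes.

**Lemma 2** *We have $U^{(\tau)}\le2N$. For $0\le t\le\tau$, $|N/U^{(t)}-N/U^{(0)}|\le2\alpha$, and the mean $\mathbf m^{(t)}=\sum_iu_i^{(t)}\mathbf z_i^{(t)}/U^{(t)}$ satisfies $\|\mathbf m^{(t)}-\mathbf z_*\|\le r/40$.*

*Proof.* Since $\sum_iu_i\rho_i=N$ and $\rho_i\ge1/3$, we have $U\le3N$ throughout the epoch. Let $V=\sum_iu_iv_i$. By Eqs. (10), (6), (9) and (4),
$$\sum_iu_i^+\phi_i^+\le\sum_i\hat u_i\hat\phi_i+3N\omega\le\sum_iu_i\phi_i-\frac V{20}+3N\omega.$$
Summing over the epoch yields
$$2\sum_{t<\tau}V^{(t)}\le40\left(2N(r+\eta)^2+\frac{3Nr^2}{400}\right)\le100Nr^2=\frac{\alpha N}2.$$

By Eq. (6), $U^+-U=2(1-\eta)V-\eta(U-N)$. Over the epoch, the first term adds at most $\alpha N/2$ and the second removes at most $2\alpha N$. Hence $|U^{(t)}-U^{(0)}|\le2\alpha N$, and the bound on $N/U^{(t)}$ follows from $U\ge N$.

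If $U^{(t)}\ge3N/2$ for all $t<\tau$, the second term removes at least $\alpha N/2$, so $U^{(\tau)}\le U^{(0)}\le2N$. Otherwise, $U^{(\tau)}\le3N/2+\alpha N/2\le2N$.

The mean is $\mathbf m=\frac NU\big(1,\ r(\bar{\mathbf x}-\mathbf o)/R\big)$, with $\bar{\mathbf x}$ taken at the same half-step as $\mathbf z$. Its distance from $\mathbf z_*$ is at most $2\alpha+r^2\le r/40$. ∎

A link on which disagreement persisted would outgrow this total. This limits the disagreement on every link separately. Let
$$T_0=\left\lceil4\cdot10^6\,r^{-2}\Delta^2B^2\log M\right\rceil.$$

**Lemma 3** *Suppose Assumption 1 holds and $\tau\ge B$. For each node $i$, there are at most $T_0$ times $t<\tau$ with $\|\mathbf z_i^{(t)}-\mathbf z_*\|>r/20$.*

*Proof.* Lemma 2 gives $c_{ij}^{(\tau)}\le N$ and $u_i^{(\tau)}\le2N$. Iterating Eqs. (3) and (6) therefore gives
$$\prod_{t<\tau}\big(1+s_{ij}^{(t)}\big)\le4NM\le M^4,\qquad\prod_{t<\tau}\big(1+2v_i^{(t)}\big)\le4N\le M^3.$$
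Since $\log(1+b)\ge b/2$ on $[0,1]$,
$$\sum_{t<\tau}s_{ij}^{(t)}\le8\log M,\qquad\sum_{t<\tau}v_i^{(t)}\le3\log M.\tag{11}$$
Let $h_i^{(t)}=\|\mathbf z_i^{(t+1)}-\mathbf z_i^{(t)}\|$ for $0\le t<\tau$, and let it be zero for other $t$. By Eqs. (10) and (11), its $\ell^2$ norm in time is at most $4\sqrt{\log M}$.

Consider a backbone link $\{i,j\}$. Under Assumption 1(a), this means any link. For each $t<\tau$, choose a round $t'$ of the epoch with $|t-t'|<B$ in which the link is up. By Eq. (8),
$$\|\mathbf z_i^{(t)}-\mathbf z_j^{(t)}\|\le\sqrt{2s_{ij}^{(t')}}+\sum_{|l-t|<B}\big(h_i^{(l)}+h_j^{(l)}\big).$$
Each $t'$ is chosen fewer than $2B$ times. The $\ell^2$ norm in time of the left side is thus at most
$$\sqrt{32B\log M}+16B\sqrt{\log M}\le22B\sqrt{\log M}.$$
Adding these bounds along a backbone path gives, for all nodes $i$ and $j$,
$$\sum_{t<\tau}\|\mathbf z_i^{(t)}-\mathbf z_j^{(t)}\|^2\le484\Delta^2B^2\log M.$$
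Therefore
$$\sum_{t<\tau}\|\mathbf z_i^{(t)}-\mathbf m^{(t)}\|^2\overset{(a)}{\le}\sum_j\frac{2u_j^{(\tau)}}N\sum_{t<\tau}\|\mathbf z_i^{(t)}-\mathbf z_j^{(t)}\|^2\overset{(b)}{\le}1936\Delta^2B^2\log M.$$
(a): By Jensen's inequality, Eq. (7), and $U^{(t)}\ge N$.

(b): By $U^{(\tau)}\le2N$.

By Lemma 2, each time counted in the statement contributes more than $(r/40)^2$ to the left side. Since $1600\cdot1936<4\cdot10^6$, the lemma follows. ∎

Lemma 3 still allows a large deviation to travel from node to node. The next lemma shows that such a deviation dies out.

**Lemma 4** *Suppose Assumption 1(a) holds and $\tau\ge2200\,T_0\log M$, or Assumption 1(b) holds and $\tau\ge100\,T_0^2\log M$. Then $\|\mathbf z_i^{(\tau)}-\mathbf z_*\|\le r/10$ for every $i$.*

*Proof.* Let $\ell_t=r^2/400+\omega t$ and $\psi_i^{(t)}=(\phi_i^{(t)}-\ell_t)_+$. By Lemma 3, each $\psi_i$ is positive at no more than $T_0$ times $t<\tau$.

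Eq. (10) gives $\psi_i^+\le(\hat\phi_i-\ell_t)_+$. Eq. (9) and $\hat u_i\ge u_i$ give $\hat u_i(\hat\phi_i-\ell_t)_+\le u_i(\mathbf P\psi)_i$. Since $\hat u_i$ is at least both $u_i$ and $u_i^+$,
$$\psi_i^+\le(\mathbf P\psi)_i,\qquad u_i^+\psi_i^+\le u_i(\mathbf P\psi)_i.\tag{12}$$

Define
$$H_t=\sum_iu_i^{(t)}\big(\psi_i^{(t)}\big)^2,\qquad\mathcal D_t(b)=\sum_{\{i,j\}\in E^{(t)}}c_{ij}^{(t)}(b_i-b_j)^2.$$
By Eq. (12), $H_{t+1}\le\sum_iu_i(\mathbf P\psi)_i\psi_i^+$. Hence
$$\begin{aligned}H_t-H_{t+1}&\ge\Big(H_t-\sum_iu_i(\mathbf P\psi)_i^2\Big)+\sum_iu_i(\mathbf P\psi)_i\big((\mathbf P\psi)_i-\psi_i^+\big)\\&\overset{(a)}{\ge}\mathcal D_t(\psi)+\sum_iu_i\big((\mathbf P\psi)_i-\psi_i^+\big)^2.\end{aligned}\tag{13}$$
(a): By Eqs. (4) and (5), and $0\le\psi_i^+\le(\mathbf P\psi)_i$.

In particular, $H_t$ is nonincreasing. We show that $H_\tau\le M^{-24}H_0$ in both cases.

*Fixed network.* Let $n=8T_0$, take $t_0$ with $t_0+2n\le\tau$, and put $\Lambda=H_{t_0}-H_{t_0+2n}$. By Eq. (13), some $l\in[t_0+n,t_0+2n)$ has $\mathcal D_l(\psi^{(l)})\le\Lambda/n$. Set $\chi=\psi^{(l)}$. The links are fixed, so Eq. (7) gives $\mathcal D_t(\chi)\le2\Lambda/n$ for $t_0\le t\le l$.

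Let $J_t=\sum_iu_i^{(t)}\psi_i^{(t)}\chi_i$, so that $J_l=H_l$. For $t_0\le t<l$, Eq. (12) and Cauchy–Schwarz give
$$J_{t+1}-J_t\le-\sum_{\{i,j\}\in E^{(t)}}c_{ij}^{(t)}\big(\psi_i^{(t)}-\psi_j^{(t)}\big)(\chi_i-\chi_j)\le\sqrt{\mathcal D_t(\psi^{(t)})\,\frac{2\Lambda}n}.$$
There are fewer than $2n$ such steps, and the terms $\mathcal D_t(\psi^{(t)})$ sum to at most $\Lambda$. Thus $H_l\le J_t+2\Lambda$ for $t_0\le t\le l$. On the other hand,
$$\frac1n\sum_{t=t_0}^{t_0+n-1}J_t\overset{(a)}{\le}\sqrt{H_{t_0}}\left(\frac1n\sum_{t=t_0}^{t_0+n-1}\ \sum_{i:\,\psi_i^{(t)}>0}2u_i^{(l)}\chi_i^2\right)^{1/2}\overset{(b)}{\le}\sqrt{\frac{2T_0}nH_{t_0}H_l}\le\frac{H_{t_0}}2.$$
(a): By Cauchy–Schwarz and Eq. (7).

(b): By Lemma 3.

It follows that $H_{t_0}-\Lambda\le H_l\le H_{t_0}/2+2\Lambda$, so $\Lambda\ge H_{t_0}/6$. Thus $H$ shrinks by a factor $5/6$ in every block of $16T_0$ rounds. The epoch contains at least $132\log M$ such blocks, and $132\log(6/5)>24$.

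*Recurring backbone.* Eq. (5) gives $\sum_iu_i((\mathbf P\psi)_i-\psi_i)^2\le\mathcal D_t(\psi)$. Together with Eq. (13), this yields
$$\sum_iu_i(\psi_i^+-\psi_i)^2\le2(H_t-H_{t+1}).$$
Take $t_0$ with $t_0+T_0<\tau$. Each $\psi_i$ vanishes somewhere in $[t_0,t_0+T_0]$. By Cauchy–Schwarz and Eq. (7),
$$H_{t_0}\le T_0\sum_{t=t_0}^{t_0+T_0-1}\sum_i2u_i^{(t)}\big(\psi_i^{(t+1)}-\psi_i^{(t)}\big)^2\le4T_0(H_{t_0}-H_{t_0+T_0}).$$
Thus $H$ shrinks by a factor $1-1/(4T_0)$ in every block of $T_0$ rounds. At least $96T_0\log M$ such blocks fit before time $\tau$.

In both cases $H_\tau\le M^{-24}H_0$. Since $H_0\le32Nr^4$ and $M\ge N\ge2$, we obtain $H_\tau\le(r^2/400)^2$. As $u_i\ge1$,
$$\phi_i^{(\tau)}\le\ell_\tau+\sqrt{H_\tau}\le\frac{3r^2}{400}\le\Big(\frac r{10}\Big)^2.\qquad∎$$

We now combine the lemmas.

**Theorem 1** *There is an absolute constant $C$ with the following property. Suppose that either*

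- *Assumption 1(a) holds and $\tau\ge C\Delta^2\log^2M$, or*
- *Assumption 1(b) holds and $\tau\ge C(\Delta B)^4\log^3M$.*

*Suppose also that $\max_i\|\mathbf x_i^{(0)}-\bar{\mathbf x}^{(0)}\|\le R_0$, that $R_{k+1}\ge R_k/2$ for all $k$, and that $\|\varepsilon_i^{(t)}\|\le rR_k/\tau$ throughout epoch $k$. Then, in every dimension $d$, for every node $i$ and every round $t$ of epoch $k$,*
$$\|\mathbf y_i^{(t)}-\bar{\mathbf x}^{(t)}\|\le5R_k,\qquad a_i^{(t)}\ge\frac13.$$

*Proof.* Choose $C$ so that the hypotheses on $\tau$ imply those of Lemma 4. Epoch $0$ is regular, because $u_i=a_i=1$ initially.

Suppose epoch $k$ is regular, and use its local time and notation. Lemma 2 gives $U^{(\tau)}\le2N$. Write $\mathbf z_i^{(\tau)}=(\rho_i,\mathbf q_i)$. The vector in Definition 1 for the next epoch is
$$\left(\rho_i-\frac N{U^{(\tau)}},\ \frac{R_k}{R_{k+1}}\Big(\mathbf q_i-\rho_i\frac{r(\bar{\mathbf x}^{(\tau)}-\mathbf o)}{R_k}\Big)\right).$$
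By Lemmas 2 and 4, its norm is at most $2(r/10+2\alpha+2r^2)\le r$. Hence every epoch is regular.

Within epoch $k$, Lemma 1 gives $a_i=\rho_iu_i\ge\frac12-2r\ge\frac13$. Removing the current perturbation moves $\mathbf z_i$ by at most $\eta$, so
$$\|\mathbf y_i-\bar{\mathbf x}\|\le\frac{R_k}r\cdot\frac{2r+\eta}{\frac12-2r}+rR_k\le5R_k.\qquad∎$$

**Corollary 1** *Let the network, $\tau$ and $R_0$ be as in Theorem 1. With no perturbations and $R_k=2^{-k}R_0$, every node is within $\epsilon R_0$ of the average after $\tau\lceil\log_2(5/\epsilon)\rceil$ rounds, for $0<\epsilon<1$. If $M=N^{O(1)}$ and the nodes know constant-factor upper bounds on $\Delta$ and $B$, they can take $\tau=O(\Delta^2\log^2N)$ in case (a) and $\tau=O((\Delta B)^4\log^3N)$ in case (b).*

With no information about the diameter, we still obtain a sublinear rate that does not depend on bottlenecks.

**Proposition 1** *Suppose Assumption 1(a) holds and there are no perturbations. Run the method with $\eta=0$ and one fixed scale $R\ge\max_i\|\mathbf x_i^{(0)}-\bar{\mathbf x}\|$. Then for all $t\ge1$,*
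$$\frac1N\sum_i\|\mathbf y_i^{(t)}-\bar{\mathbf x}\|^2\le\frac{64R^2\Delta^2\log M}{r^2t}.$$

The proof is in Appendix A.

**Comparison with Other Weighting Methods**

**Proposition 2** *Consider scalar Push-SUM with positive normalizing scalars on a fixed connected network.*

*(a) Suppose a single link separates two sets of $N/2$ nodes, and the mass $w_{j,i}a_i$ sent across it is at most $A$ in each direction in every round. Then some input in $\{0,1\}^N$ has $\max_i|y_i^{(t)}-\bar x|\ge1/4$ for all $t\le N/(10A)$. Starting from zero, with constant perturbations $+e$ on one side and $-e$ on the other, $\sup_{t,i}|y_i^{(t)}-\bar x|\ge(N/4-1)e/A$.*

*(b) Suppose the diameter is exactly $\Delta$ and $\mathbf W$ is fixed. Suppose $w_{i,j}\pi_j=w_{j,i}\pi_i$ for a positive vector $\pi$ with $\max\pi/\min\pi\le Q$. Then some input in $\{0,1\}^N$ has $\max_i|y_i^{(t)}-\bar x|\ge1/4$ for all $1\le t\le\Delta^2/\big(8\log(8NQ^{3/2})\big)$.*

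The proof is in Appendix B. Part (a) covers the following weightings.

- Every doubly stochastic weighting has $a_i=1$, so $A=1$. This holds even for time-varying weights chosen with full knowledge of the graph and the data.
- In the original Push-SUM, node $i$ sends mass $a_i/K_i$ over each link, where $K_i$ is its degree plus one. These ratios evolve by averaging, so $A=1$.
- The Moreau weights of [1] have off-diagonal entries at most $1/K_i$. On Divide, $a_i\le N$ then gives $A=2$.

All of these need $\Omega(N)$ rounds on Divide, whereas Corollary 1 gives $O(\log^2N)$ for the same accuracy. On two complete binary trees joined at their roots, the first two need $\Omega(N)$ rounds, whereas we need $O(\log^4N)$.

Part (b) applies to every graph. At constant accuracy, no fixed reversible weighting with $Q=N^{O(1)}$ is faster than our bound by more than $O(\log^3N)$.

### B. Optimization Performance of the Algorithm

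**Theorem 2** *Suppose Assumptions 2 and 3 hold, and the network and $\tau$ are as in Theorem 1. Start all nodes at the same point. Run SGAP with Reinforced Weighting, step size $\gamma\le1/L$, and $R_k=\gamma\tau G/r$ for all $k$. Then for every $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar{\mathbf x}^{(t)})\|^2\le\frac{2\big(f(\bar{\mathbf x}^{(0)})-f^*\big)}{\gamma T}+\frac{\gamma L\sigma^2}N+\frac{25}{r^2}\gamma^2L^2\tau^2G^2.$$

The proof is in Appendix C.

**Corollary 2** *Under the conditions of Theorem 2, with $T\ge NL^2$ and $\gamma=\sqrt{N/T}$, the right side is*
$$O\Big(\frac{1+\sigma^2}{\sqrt{NT}}\Big)+O\Big(\frac{N\tau^2G^2}T\Big),$$
*where the constants depend only on $L$ and $f(\bar{\mathbf x}^{(0)})-f^*$.*

**Comparison with Algorithms Based on Other Weightings**

Let $\kappa^2$ bound the variance of the local gradients across nodes. For a doubly stochastic matrix with spectral gap $p$, the corresponding diversity term is $\gamma^2L^2\kappa^2/p^2$ [16]. On Divide, $p^{-2}=\Omega(N^2)$ for every such matrix, while our factor is $\tau^2=O(\log^4N)$. Our bound uses $G$ in place of $\kappa$, which is a stronger assumption.

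For the distance between local models, the gain does not depend on comparing upper bounds. Take $f_i(x)=\pm\kappa x$ on the two sides of Divide, so that $G=\kappa$. By Proposition 2(a), every weighting listed above has consensus distance $\Omega(\gamma\kappa N)$ at some time. By Theorem 1, ours is $O(\gamma\kappa\log^2N)$ at all times.

### C. Interpretation of Reinforced Weighting

The method keeps the principle of [1] that weight should increase with distance, and changes three things.

First, the increase is multiplicative and cumulative. A link can then absorb only $O(\log M)$ squared disagreement per epoch, which is Eq. (11).

Second, each sender divides by its own total strength. Mass therefore flows toward nodes with strong links, which lets those links carry more than a doubly stochastic matrix allows.

Third, the disagreement includes the mismatch between mass and strength. Reinforcement lowers $a_i/u_i$ by an amount of order $v_i$, which can raise $\phi_i$ by only $O(rv_i)$. The mixing in the same round removes a variance of order $v_i$. This balance is Eq. (9), and it holds on every graph.

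## VI. Conclusion

We gave a local weighting method under which Push-SUM converges in time polynomial in the diameter and polylogarithmic in the number of nodes. The result holds on all fixed connected bidirectional networks, and on changing ones with a recurring backbone. Distance-dependent weights can thus be exponentially faster than every doubly stochastic weighting.

The result has limits. It does not cover one-way links. The linear rate needs upper bounds on the network parameters and the initial spread, and the SGD bound assumes bounded gradients. The proved constants are very large, and we report no experiments.

## Appendix A: Proof of Proposition 1

Take $\mathbf z_*=(1,\mathbf 0)$. With $\eta=0$ and no perturbations, $\mathbf z^+=\hat{\mathbf z}$. The proof of Lemma 1 then gives $\|\mathbf z_i^{(t)}-\mathbf z_*\|\le r$ for all $t$. Hence $1/2\le\rho_i\le2$, $a_i\ge1/2$, and $U\le2N$.

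As in Eq. (11), every link has $\sum_{l\ge0}s_{ij}^{(l)}\le8\log M$. Along a shortest path from $i$ to node $1$, this gives
$$\sum_{l\ge0}\|\mathbf y_i^{(l)}-\mathbf y_1^{(l)}\|^2\le b:=8r^{-2}R^2\Delta^2\log M.$$

Let $S_l=\sum_ia_i^{(l)}\|\mathbf y_i^{(l)}-\bar{\mathbf x}\|^2$. It is nonincreasing, by Jensen's inequality and column stochasticity. The point $\bar{\mathbf x}$ is the $a$-weighted mean of the $\mathbf y_i$, and each $u_i$ is nondecreasing. Therefore
$$tS_t\le\sum_{l<t}S_l\le\sum_i2u_i^{(t)}\sum_{l<t}\|\mathbf y_i^{(l)}-\mathbf y_1^{(l)}\|^2\le4Nb.$$
The proposition follows from $a_i\ge1/2$. ∎

## Appendix B: Proof of Proposition 2

(a) Give input $0$ to one side and $1$ to the other. All $y_i$ remain in $[0,1]$. After $t$ rounds, the first side has $\sum x_i\le At$ and $\sum a_i\ge N/2-At$. For $t\le N/(10A)$, one of its nodes thus has $y_i\le1/4$, while $\bar x=1/2$.

For the second claim, $\bar x=0$ at all times. Suppose $Y=\sup_{t,i}|y_i^{(t)}|$ is finite. In each round, the sum of the $x_i$ on the positive side gains $Ne/2$ from the perturbations and changes by at most $2(AY+e)$ through the link. This sum is bounded by $NY$. Hence $Ne/2\le2(AY+e)$.

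(b) The Carne–Varopoulos bound [17] states that a Markov kernel $\mathbf P$ that is reversible with respect to $\pi$ satisfies
$$\mathbf P^t(j,i)\le2\sqrt{\pi_i/\pi_j}\;e^{-\operatorname{dist}(i,j)^2/(2t)},$$
where the distance is taken in any graph that contains all its transitions. Apply it to $\mathbf P=\mathbf W^T$. Since $\mathbf W\pi=\pi$, we also have $a_i^{(t)}\ge\pi_i/\max\pi\ge1/Q$.

Choose nodes $p$ and $q$ at distance $\Delta$. Give input $1$ to the nodes at distance less than $\Delta/2$ from $p$, and $0$ to the rest. In the stated range of $t$,
$$\max\{1-y_p^{(t)},\,y_q^{(t)}\}\le2NQ^{3/2}e^{-\Delta^2/(8t)}\le\frac14.$$
The two values differ by at least $1/2$, so one of them is at least $1/4$ from $\bar x$. ∎

## Appendix C: Proof of Theorem 2

The perturbations satisfy $\|\varepsilon_i^{(t)}\|\le\gamma G=rR_k/\tau$. Theorem 1 therefore gives $\|\mathbf y_i^{(t)}-\bar{\mathbf x}^{(t)}\|\le5\gamma\tau G/r$ on every sample path.

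Let $\mathbf h=\frac1N\sum_i\nabla f_i(\mathbf y_i)$. Given the past, $\bar{\mathbf x}^+-\bar{\mathbf x}$ has mean $-\gamma\mathbf h$ and variance at most $\gamma^2\sigma^2/N$. Hence
$$\begin{aligned}\mathbb E_tf(\bar{\mathbf x}^+)&\overset{(a)}{\le}f(\bar{\mathbf x})-\gamma\langle\nabla f(\bar{\mathbf x}),\mathbf h\rangle+\frac{L\gamma^2}2\Big(\|\mathbf h\|^2+\frac{\sigma^2}N\Big)\\&\overset{(b)}{\le}f(\bar{\mathbf x})-\frac\gamma2\|\nabla f(\bar{\mathbf x})\|^2+\frac\gamma2\|\nabla f(\bar{\mathbf x})-\mathbf h\|^2+\frac{L\gamma^2\sigma^2}{2N}.\end{aligned}$$
(a): By Assumption 2.

(b): By the polarization identity and $\gamma L\le1$.

Assumption 2 also gives $\|\nabla f(\bar{\mathbf x})-\mathbf h\|\le5L\gamma\tau G/r$. Taking expectations, summing over $t<T$, and dividing by $\gamma T/2$ proves the theorem. ∎
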